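# Phase Transitions of Model Averaging Weights in the Additive Model with Independent Covariates and Weak Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the limits of the weights that Mallows-type criteria assign to the $2^d$ covariate subsets of an additive spline model. The number $d\ge2$ of covariates is fixed and the covariates are independent. Each component is fitted with $q$ parameters on equidistant knots, where $q\to\infty$ and $q\le n^{1-\delta}$, and has the same order of magnitude as its estimation error. We prove that the weights minimising the unconditional risk converge to a product measure. The Mallows weights give an asymptotically optimal fit, but they recover the $k$-dimensional marginals of this measure if and only if $q/n^{1-1/k}\to\infty$. They therefore undergo $d-1$ phase transitions, and we derive their limit law in every phase and at every threshold. If $q=o(n^{1/2})$, then with probability tending to one they select a random list of at most $d+1$ models. The corrected criterion of Liao, Wan, He and Zou is also asymptotically optimal in this setting, but its weights are inconsistent throughout the range of $q$.

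*Key words and phrases:* Additive model, Consistency, $k$-wise independence, Model averaging, Phase transition.

## 1. Introduction

In the additive model (Stone, 1985; Hastie and Tibshirani, 1990), each covariate acts through its own univariate function. Under spline estimation, keeping a covariate means keeping a block of regressors whose size grows with the sample size. Model averaging avoids deciding which blocks to keep by combining the fits from different subsets.

Most theory for frequentist averaging concerns the combined fit. Hansen (2007) and Wan et al. (2010) established the asymptotic optimality of Mallows averaging. Peng (2025) and Cui and Yang (2026) studied the attainable risk of all-subset averaging. For additive splines, Liao et al. (2023) proposed the AMAH estimator, which uses the Mallows penalty, and the AMA estimator, which uses a heavier one. They proved that both are asymptotically optimal and gave the same bound on the distance from either weight vector to the optimal one. That bound requires the Gram matrix of the candidate fits to be well conditioned.

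Additivity works against this requirement. With independent covariates, the fits satisfy $\hat\mu_{\{1,2\}}+\hat\mu_\emptyset\approx\hat\mu_{\{1\}}+\hat\mu_{\{2\}}$. To first order, a criterion then sees only the total weight given to each covariate, which leaves $2^d-d-1$ directions undetermined. The quadratic programme nevertheless returns a weight for every model. Which weights does it return, and are they the optimal ones?

The closest earlier work is that of Charkhi et al. (2016), who showed that mean squared error weights are generally not unique in locally misspecified likelihood models. Under exact orthogonality, all-subset averaging is known to reduce to one weight per regressor (Magnus et al., 2010). Bayesian weights then factorise if the priors are independent and the variance is known (Clyde et al., 1996). Random limits of weights in models of fixed dimension appear in Hjort and Claeskens (2003) and Liu (2015). These results do not describe how the near tie is broken in a nonparametric model.

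We solve this problem for a fixed number of independent covariates whose components are at the noise level. Regard a weight vector as the law of a random subset of covariates, and let $q$ be the number of parameters per component.

* Under the weights that minimise the unconditional risk, the covariates are asymptotically included independently.
* Under the AMAH weights, the inclusions are asymptotically $k$-wise independent exactly when $q/n^{1-1/k}\to\infty$. The remaining directions are chosen by a sequence of programmes with Gaussian costs.
* The extra AMA penalty is negligible for the fit, but it matches the curvature of the risk in every undetermined direction. The AMA weights are inconsistent even when the AMAH weights are consistent.

The proofs use the graph expansion for permutation invariant matrices of Male (2020) and Au et al. (2021). We need it for projections of rank $o(n)$, at every order in $q/n$ and together with fluctuations, and we prove these estimates in full.

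Section 2 sets up the model and gives the first-order theory. Section 3 states the main results, Section 4 works out two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model setup and the weight choice criteria

Let
$$y_i=\beta_0+\sum_{j=1}^d g_j(x_{ij})+e_i,\qquad i=1,\dots,n, \tag{2.1}$$
or $Y=\mu+e$ in vector form, where $d\ge2$ is fixed. Write $X=(x_{ij})$. Each component is fitted by splines of fixed degree $l\ge0$ with $N$ equidistant interior knots in $[0,1]$. Put $q=N+l$ and $\tau=q/n$.

There is one candidate model, with an intercept, for each $S\subseteq[d]=\{1,\dots,d\}$. It has $r_S=1+q|S|$ parameters and least squares fit $\hat\mu_S=(J+P_S)Y$. Here $J$ projects on the constants, and $P_S$ projects on the empirically centred additive splines in the covariates of $S$. For $w$ in the simplex $\mathcal W$ of weight vectors, write
$$\hat\mu(w)=\sum_Sw_S\hat\mu_S,\qquad P(w)=\sum_Sw_SP_S,\qquad L(w)=\|\mu-\hat\mu(w)\|^2.$$
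With $\hat\sigma^2=\|Y-\hat\mu_{[d]}\|^2/(n-r_{[d]})$, the criteria of Liao et al. (2023) are
$$\phi_H(w)=\|Y-\hat\mu(w)\|^2+2\hat\sigma^2\sum_Sw_Sr_S, \tag{2.2}$$
$$\phi(w)=\|Y-\hat\mu(w)\|^2+2\hat\sigma^2\sum_Sw_S\frac{nr_S}{n-r_S}. \tag{2.3}$$

The AMAH weights $\tilde w$ minimise $\phi_H$ over $\mathcal W$, and the AMA weights $\hat w$ minimise $\phi$. We compare them with two infeasible targets: a minimiser $w^0$ of $R(w)=EL(w)$, and a minimiser $w^X$ of $R_X(w)=E\{L(w)\mid X\}$. All statements hold for any measurable choice of minimisers.

Define the inclusion moments
$$m_T(w)=\sum_{S\supseteq T}w_S,\qquad T\subseteq[d].$$
They determine $w$, and $m_\emptyset=1$. We call $|T|$ the order of $m_T$, and we write $m_j$ and $P_j$ for $m_{\{j\}}$ and $P_{\{j\}}$. We use the following conditions.

**Condition (C.1).** The rows of $X$ are i.i.d., with a density on $[0,1]^d$ that is bounded away from zero and infinity. The errors are i.i.d. and independent of $X$, with mean zero, variance $\sigma^2>0$ and finite moments of all orders. Neither law depends on $n$.

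**Condition (C.2).** $q\to\infty$, and $q\le n^{1-\delta}$ for some $\delta>0$.

**Condition (C.3).** $g_j=\tau^{1/2}h_j$, where each $h_j$ is a fixed, continuous and non-constant function.

Condition (C.1) does not require normal errors. Condition (C.2) includes the customary choice $q\asymp n^{1/5}$. Under Condition (C.3), the squared bias from dropping a covariate and the variance from keeping it both have order $q$. This is the scale at which the choice of covariates is uncertain, and it is the spline analogue of the local framework of Hjort and Claeskens (2003).

Let $h=\sum_j(h_j-Eh_j)$. Let $\Pi_S$ be the population $L^2$ projection on the centred additive functions of the covariates in $S$, and put
$$\mathcal R(w)=E\Big(h-\sum_Sw_S\Pi_Sh\Big)^2+\sigma^2\sum_{j=1}^dm_j(w)^2 .$$

**Theorem 1.** *Under Conditions (C.1)–(C.3), $\sup_{\mathcal W}|L(w)/q-\mathcal R(w)|\xrightarrow{p}0$, and*
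$$L(\tilde w)/\inf_{\mathcal W}L(w)\xrightarrow{p}1,\qquad L(\hat w)/\inf_{\mathcal W}L(w)\xrightarrow{p}1 .$$
*The distances from $\tilde w$, $\hat w$, $w^X$ and $w^0$ to the set of minimisers of $\mathcal R$ tend to zero in probability.*

**Proof.** See the Appendix.

All minimisers of $\mathcal R$ share the same $m_1,\dots,m_d$, so these are always estimated consistently. If the minimiser is unique, for example when the functions $\Pi_Sh$ are affinely independent, the whole weight vector is consistent. For independent covariates the minimiser is never unique.

## 3. The weights under independent covariates

For $k\ge1$, put
$$\Lambda_k=n\tau^k=q^k/n^{k-1},\qquad s_k=\Lambda_k+\Lambda_k^{1/2}.$$

**Condition (C.4).** The $d$ covariates are independent, and $\Lambda_k\to\lambda_k\in[0,\infty]$ for each $k\le d$.

The limits can always be obtained by passing to a subsequence. Note that $\lambda_k=\infty$ means $q/n^{1-1/k}\to\infty$. Define
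$$t_j=\operatorname{var}h_j(x_{1j}),\qquad v_j=\sigma^2+t_j,\qquad a_j=t_j/v_j\in(0,1).$$
Under Condition (C.4), $\mathcal R(w)=\sum_j\{t_j(1-m_j)^2+\sigma^2m_j^2\}$. Its minimisers form the polytope
$$\mathcal W_1=\{w\in\mathcal W:m_j(w)=a_j\text{ for all }j\},$$
which has dimension $2^d-d-1$. The exact risk singles out one point of this polytope.

**Theorem 2.** *Under Conditions (C.1)–(C.4), $w^0\to w^*$, where*
$$w^*_S=\prod_{j\in S}a_j\prod_{j\notin S}(1-a_j).$$

**Proof.** See the Appendix.

We now describe the other three limits. For non-empty $U$, and for $|T|=k\ge2$, let
$$D_U(w)=\sum_{j\in U}v_j\{m_U(w)-a_jm_{U\setminus j}(w)\},$$
$$\gamma_T(w)=(k-1)!\,D_T(w)-(k-2)!\sum_{i\in T}D_{T\setminus i}(w). \tag{3.1}$$
Thus $\gamma_T(w^*)=0$. Also, $\gamma_T$ equals $\nu_Tm_T$ plus terms in moments of lower order, where $\nu_T=(k-1)!\sum_{j\in T}v_j$. Put $\theta_k=\lim\Lambda_k/s_k$, which is $1$ if $\lambda_k=\infty$ and $0$ if $\lambda_k=0$.

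Take an array $z=(z_T)_{|T|\ge2}$ and $\iota\in\{0,1\}$. For $k=2,\dots,d$ in turn, let $\mathcal W_k$ be the set of minimisers over $\mathcal W_{k-1}$ of
$$\Psi_k(w)=\sum_{|T|=k}\Big[\frac{\theta_k}{2\nu_T}\{\gamma_T(w)+\iota\sigma^2k!\}^2+(1-\theta_k)z_Tm_T(w)\Big]. \tag{3.2}$$
For almost every $z$, the set $\mathcal W_d$ is a single point (Appendix A.3). We denote it by $\mathbf w_\iota(z)$.

Finally, let $\xi_T$ and $\eta_T$, $|T|=k\ge2$, be mutually independent centred normal variables with
$$\operatorname{var}\xi_T=(k-2)!\sum_{\{i,j\}\subseteq T}(2-a_i-a_j)^2t_it_j,$$
$$\operatorname{var}\eta_T=(k-2)!\sum_{\{i,j\}\subseteq T}(2-a_i-a_j)^2(v_iv_j-t_it_j), \tag{3.3}$$
where the sums run over unordered pairs of distinct elements. The array $\xi$ comes from the design alone, while $\eta$ involves the errors.

**Theorem 3.** *Under Conditions (C.1)–(C.4),*
$$(\tilde w,\ \hat w,\ w^X)\xrightarrow{d}\big(\mathbf w_0(\xi+\eta),\ \mathbf w_1(\xi+\eta),\ \mathbf w_0(\xi)\big).$$

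**Proof.** See the Appendix.

**Remark 1.** Along the moments of order $k$, the criteria have curvature of order $\Lambda_k$ and a random slope of order $\Lambda_k^{1/2}$. Whether $\Lambda_k$ diverges decides which of the two prevails. The AMA penalty adds a slope proportional to $k!\Lambda_k$, which the curvature never dominates.

**Theorem 4.** *Suppose that Conditions (C.1)–(C.4) hold.*

*(i) For $1\le k\le d$, we have $m_T(\tilde w)\xrightarrow{p}\prod_{j\in T}a_j$ for all $|T|\le k$ if and only if $q/n^{1-1/k}\to\infty$. The same is true of $w^X$.*

*(ii) If $q/n^{1-1/d}\to\infty$, then $\|\tilde w-w^0\|$ and $\|\tilde w-w^X\|$ tend to zero in probability. Otherwise neither does, and the limit in distribution of the first is almost surely positive.*

*(iii) Neither $\|\hat w-w^0\|$ nor $\|\hat w-w^X\|$ tends to zero in probability, and the limit in distribution of the first is almost surely positive. If $q/n^{1/2}\to\infty$, then $\sum_{i<j}\{m_{\{i,j\}}(\hat w)-a_ia_j\}$ converges in probability to a negative constant.*

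**Proof.** See the Appendix.

**Theorem 5.** *Suppose that Conditions (C.1)–(C.4) hold and that $q=o(n^{k/(k+1)})$ for some $1\le k<d$. With probability tending to one, each of $\tilde w$, $\hat w$ and $w^X$ has at most $\sum_{i=0}^k\binom di$ non-zero entries.*

**Proof.** See the Appendix.

With $q\asymp n^{1/5}$ and seven covariates, for instance, the criteria asymptotically use at most 8 of the 128 models, and the list is random. The optimal vector $w^0$ uses all 128.

**Remark 2.** These results do not contradict Theorem 2 of Liao et al. (2023). Its eigenvalue condition fails here, because two candidate fits differ by $O_p(q)=o_p(n)$ in squared norm. Theorem 4 shows that, without that condition, their two criteria can differ asymptotically.

**Remark 3.** Consistency for $w^0$ is easy to restore under Conditions (C.1)–(C.4). Replace $\hat w$ by the vector with entries $\prod_{j\in S}m_j(\hat w)\prod_{j\notin S}\{1-m_j(\hat w)\}$. By Theorems 1 and 2, its distance from $w^0$ tends to zero in probability and its fit is asymptotically optimal.

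## 4. Examples

Conditions (C.1)–(C.4) are assumed in both examples.

### 4.1 Two covariates

For $d=2$, the only free coordinate in $\mathcal W_1$ is the weight of the full model. It ranges over
$$[(a_1+a_2-1)_+,\ \min(a_1,a_2)],$$
and its optimal value tends to $a_1a_2$.

If $q=o(n^{1/2})$, then $\Psi_2$ is linear. In the limit, AMA and AMAH choose the same endpoint, each endpoint having probability $1/2$. The conditional optimum $w^X$ also chooses an endpoint. The correlation between $\xi_{\{1,2\}}+\eta_{\{1,2\}}$ and $\xi_{\{1,2\}}$ is $(a_1a_2)^{1/2}$. The estimated and conditionally optimal weights therefore lie at opposite ends with limiting probability
$$\pi^{-1}\arccos\{(a_1a_2)^{1/2}\}.$$

If $q/n^{1/2}\to\infty$, the AMAH weight tends to $a_1a_2$. For AMA, the unconstrained minimiser of $\Psi_2$ is
$$a_1a_2-\frac{2\sigma^2}{v_1+v_2}=a_1a_2-\frac{2(1-a_1)(1-a_2)}{2-a_1-a_2}<a_1+a_2-1 .$$
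The AMA weight thus tends to the lower endpoint, whatever the signal strengths.

### 4.2 Equal signal and noise

Let $t_j=\sigma^2$ for all $j$, so that $w^*$ is uniform on the $2^d$ models.

Suppose that $n^{1-1/(d-1)}\ll q\ll n^{1-1/d}$. For AMAH, $\mathcal W_{d-1}$ is the segment $w_S=2^{-d}\{1+x(-1)^{|S|}\}$, $|x|\le1$, and $\Psi_d$ is linear on it. In the limit, AMAH spreads its weight evenly over the subsets of even size or evenly over those of odd size, each with probability $1/2$.

Suppose instead that $d$ is even and $q\gg n^{1/2}$. By symmetry and strict convexity, the limiting AMA weights give all pairs of inclusion indicators a common covariance $x$. This is the feasible value closest to $-1/2$. The variance of $|S|$ is $d/4+d(d-1)x\ge0$, and zero is attainable. Hence AMA asymptotically puts all its weight on the models with exactly $d/2$ covariates.

## 5. Concluding remarks

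For independent covariates with components at the noise level, both criteria estimate the optimal total weight of each covariate consistently. With the usual numbers of knots, the weights of individual models remain random, so a model's rank among them is weak evidence in its favour.

Our results are asymptotic, keep $d$ fixed and use a common knot sequence. We have not treated growing $d$, autoregressive designs, or dependent designs for which $\mathcal R$ has several minimisers.

## Appendices

### A.1 Lemmas and their proofs

Throughout, $C$ is a generic constant and $n$ is large. Let $\mu_j$ be the empirically centred version of $(g_j(x_{ij}))_{i\le n}$, so that $P_SY=P_S(e+\sum_j\mu_j)$. Put $\epsilon_n=n^{-\delta/3}$.

Let $\mathcal A$ be the event that
$$\Big|n^{-1}\sum_if(x_{i1},\dots,x_{id})^2-Ef^2\Big|\le\epsilon_nEf^2$$
for every $f$ in the full additive spline space. Let $\mathcal A_0$ be the event that this holds for every spline in a single covariate, and that $|\|\mu_j\|^2/q-t_j|\le n^{-1/4}$ for all $j$. The event $\mathcal A_0$ depends only on the order statistics of the separate covariates.

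**Lemma 1.** *Under Conditions (C.1)–(C.3), $\mathcal A$ and $\mathcal A_0$ fail with probability smaller than any power of $n^{-1}$. Uniformly on $\mathcal A_0$,*
$$\operatorname{tr}P_j=q,\qquad\max_{i,i'}|P_j(i,i')|\le C\tau,\qquad\max_i\sum_{i'}|P_j(i,i')|\le C, \tag{A.1}$$
*and, for $u,\tilde u\in\{\mu_j,P_j\mu_j\}$,*
$$\max_i|u(i)|\le C\tau^{1/2},\qquad u'\tilde u=q\{t_j+o(1)\}. \tag{A.2}$$

**Proof.** Let $\psi$ be a population orthonormal basis of the full spline space, which has dimension $r=1+dq$. Under Lebesgue measure the centred components of an additive spline $f$ are orthogonal, and each is piecewise polynomial on equal cells. Hence $\sup f^2\le Cq\int f^2\le CqEf^2$, which gives $\|\psi\|^2\le Cq$. The matrix Chernoff inequality (Tropp, 2012) yields
$$\Pr\Big(\Big\|n^{-1}\sum_i\psi_i\psi_i'-I\Big\|>\epsilon_n\Big)\le2r\exp\{-n\epsilon_n^2/(3Cq)\}.$$
Hoeffding's inequality controls $\|\mu_j\|^2/q$, which is the sample variance of $h_j$. This proves the first assertion.

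Let $\mathbf B$ be the B-spline design matrix of covariate $j$. Its rows are non-negative and sum to one. By B-spline stability (de Boor, 2001), the squared $L^2$ norm of a spline is comparable to $q^{-1}$ times the squared norm of its coefficients. On $\mathcal A_0$, the banded matrix $\mathbf B'\mathbf B$ therefore has all its eigenvalues of order $\tau^{-1}$.

A positive definite matrix of bounded bandwidth and condition number has an inverse whose entries decay geometrically away from the diagonal, relative to its norm (Demko et al., 1984). The absolute row sums of $(\mathbf B'\mathbf B)^{-1}$ are thus $O(\tau)$. The column sums of $\mathbf B$ are the row sums of $\mathbf B'\mathbf B$, so they are $O(\tau^{-1})$. Now (A.1) follows from $P_j=\mathbf B(\mathbf B'\mathbf B)^{-1}\mathbf B'-J$.

The entry bound in (A.2) follows from (A.1). Splines approximate $h_j$ uniformly, so $\|\mu_j-P_j\mu_j\|^2=o(q)$, which gives the rest. ∎

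For the remainder of A.1, assume Conditions (C.1)–(C.4). Define
$$H_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}P_S,\qquad\text{so that}\qquad P(w)=\sum_{T\ne\emptyset}m_T(w)H_T.$$
A *word* $p$ is a finite sequence of letters in $[d]$. Its length is $|p|$, its set of letters is $\operatorname{al}(p)$, and $P_p=P_{p_1}P_{p_2}\cdots$. It is *reduced* if adjacent letters differ. Any word can be reduced by collapsing runs of a letter, and this leaves $P_p$ unchanged.

A sequence is *non-crossing* if it has no subsequence $i,j,i,j$ with $i\ne j$. Let $\chi$ be the indicator of this property. It is invariant under reduction and cyclic rotation.

**Lemma 2.** *On $\mathcal A$, for non-empty $T$, we have $\operatorname{tr}H_T=q\,1(|T|=1)$ and*
$$H_T=\sum_{p\text{ reduced},\ \operatorname{al}(p)=T}(-1)^{|p|-1}P_p .$$
*For fixed $M$, the words longer than $M$ contribute $O(\epsilon_n^M)$ in operator norm.*

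**Proof.** On $\mathcal A$, $\operatorname{tr}P_S=q|S|$, which gives the trace. The sample variance of any additive spline is within a factor $1\pm\epsilon_n$ of its population variance. Independence and polarisation then give $\|P_iP_j\|\le2\epsilon_n$ for $i\ne j$. Hence $\|P_p\|\le(2\epsilon_n)^{|p|-1}$ for reduced $p$.

Let $Q_S$ concatenate orthonormal bases of the ranges of $P_j$, $j\in S$. The matrix $Q_S'Q_S-I$ has zero diagonal blocks and norm $O(\epsilon_n)$. Expanding $P_S=Q_S(Q_S'Q_S)^{-1}Q_S'$ in a Neumann series gives the sum of $(-1)^{|p|-1}P_p$ over all non-empty reduced words with letters in $S$. Möbius inversion completes the proof. ∎

Write $E_0=E(\cdot\mid\mathcal A_0)$. We use $o_2(s)$ for a variable whose second moment under $E_0$ is $o(s^2)$.

A *chain* is a sequence $c=(c_0,\dots,c_{\ell+1})$, $\ell\ge0$, of colours in $\{0,\dots,d\}$, in which neighbours differ and $0$ may occur only at the ends. It represents
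$$F_c=\sum_{i_0,\dots,i_\ell}u(i_0)P_{c_1}(i_0,i_1)\cdots P_{c_\ell}(i_{\ell-1},i_\ell)\tilde u(i_\ell),$$
where the end vectors $u$ and $\tilde u$ have colours $c_0$ and $c_{\ell+1}$. An end vector of colour $0$ is $e$. One of colour $j\ge1$ is $\mu_j$ or $P_j\mu_j$.

Let $k=k(c)$ be the number of distinct non-zero colours in $c$. Call $c$ *simple* if no non-zero colour is repeated. For simple $c$, let $F_c^\circ$ be the part of the sum in which $i_0,\dots,i_\ell$ are distinct. For other $c$, put $F_c^\circ=0$. With $t_0=\sigma^2$, define
$$\kappa(c)=t_{c_0}\,\chi(c)\,1(c_0=c_{\ell+1}).$$

**Lemma 3.** *(i) $E_0F_c=\Lambda_k\{\kappa(c)+o(1)\}$.*

*(ii) $F_c=\Lambda_k\kappa(c)+F_c^\circ+o_2(s_k)$, and $E_0(F_c^\circ)^2=O(\Lambda_k)$.*

*(iii) Take simple chains with $k(c)\ge2$, no two of which agree up to reversal. Then the variables $F_c^\circ/\Lambda_{k(c)}^{1/2}$ converge jointly to independent $N(0,t_{c_0}t_{c_{\ell+1}})$ variables.*

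**Proof.** Condition on the order statistics. The pairs $(P_j,\mu_j)$ are then fixed arrays relabelled by independent uniform permutations, which are independent of $e$. All estimates below are uniform on $\mathcal A_0$.

*Step 1: the expansion.* Draw a chain as a path with $\ell+1$ *sites*, $\ell$ coloured edges and a coloured *mark* at each end. In a product of chain sums, group the terms by which sites carry equal indices. Gluing those sites gives a graph with, say, $V$ vertices. It has $(n)_V=n(n-1)\cdots(n-V+1)$ injective labellings, all with the same expectation, and this expectation factorises over colours.

Colour $0$ contributes a product of moments of $e_1$. This vanishes if some vertex has exactly one mark of colour $0$.

A colour $j\ge1$ that meets $V_j$ vertices contributes $1/(n)_{V_j}$ times a sum over injective labellings of those vertices. By inclusion–exclusion, that sum is a fixed linear combination of unrestricted sums over the graphs obtained by *merging* some of the $V_j$ vertices. The coefficients are multiplicative over the merged groups, and the coefficient is $1$ when nothing is merged. Call each connected component of a merged graph a *piece*. The unrestricted sum is the product of the corresponding sums over the pieces, which we call their *values*.

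Suppose that a piece $K$ has $\ell_K$ edges, $b_K$ marks, $V_K$ vertices before merging and $V_K'$ vertices afterwards. Bound its marks and the edges outside a spanning tree entrywise, and then sum along the tree. By (A.1) and (A.2), its value is
$$O(n\tau^{\omega_K}),\qquad\omega_K=1+\ell_K+b_K/2-V_K'.$$
Count both edge ends and marks in the degree of a vertex. The value is zero if some degree is one, because $P_j$ and the end vectors are orthogonal to constants. Otherwise $\omega_K\ge1$, with equality exactly when all degrees are two. In that case $K$ is a cycle, with value $q$, or a path with a mark at each end, with value $q\{t_j+o(1)\}$. The path may consist of a single vertex.

A *diagram* is a choice of gluing and mergings that does not vanish for either of the two reasons above. There are finitely many diagrams, and each contributes
$$O\Big(n^{V-\sum_KV_K}\prod_Kn\tau^{\omega_K}\Big). \tag{A.3}$$
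Following Male (2020) and Au et al. (2021), form the bipartite graph $\mathcal G$ that joins each of the $V$ vertices to the pieces containing it. The explicit power of $n$ in (A.3) is the number of nodes of $\mathcal G$ minus its number of edges. For connected $\mathcal G$, this is at most one, with equality only for a tree.

*Step 2: tight diagrams.* Consider one or two copies of $c$, with $\mathcal G$ connected. By (A.3), a diagram contributes $O(\Lambda_k)$. It contributes $o(\Lambda_k)$ unless $\mathcal G$ is a tree, each non-zero colour of $c$ has exactly one piece, and every $\omega_K=1$. Call such diagrams *tight*.

A tight diagram has no merging. To see this, weight the edge $(x,K)$ of $\mathcal G$ by the number of edge ends and marks of $K$ at the vertex $x$. The weights at a piece have an even sum.

Each piece has zero or two marks, so there are zero, two or four marks of colour $0$. None is alone at its vertex, so every vertex has an even number of them. Each site has degree two, so the weights at a vertex also have an even sum.

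The edges of odd weight thus form a subgraph of a tree with all degrees even, and such a subgraph has no edges. Every weight is therefore at least two, and a merging would create a degree of at least four.

*Step 3: proof of (i).* In a tight diagram of one chain, the two marks have the same colour. If that colour is $0$, the end sites are glued. If it is $j\ge1$, replace the marks by an edge of colour $j$ joining the end sites. In both cases we must count the gluings of a coloured cycle for which every colour forms one simple cycle and $\mathcal G$ is a tree.

Since $\mathcal G$ is a tree, the walk returns to a colour at the vertex where it left it. Colours met during such an excursion are met nowhere else. Hence $\chi(c)=1$.

Conversely, if $\chi(c)=1$, some colour occupies a single arc of the cycle. The ends of that arc must be glued, and its inner sites must stay unglued. Deleting the arc and using induction on the number of colours gives exactly one tight diagram. (This is the Kreweras complement; see Nica and Speicher, 2006.) It contributes $n^{1-k}q^k\{t_{c_0}+o(1)\}$, which proves (i).

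*Step 4: proof of (ii).* If a simple chain has a tight diagram, its two end sites are different and are glued. Thus (i) also holds for $F_c-F_c^\circ$.

Now expand the second moment of $F_c-F_c^\circ$. A diagram with disconnected $\mathcal G$ is a pair of one-chain diagrams, and it contributes their product times $1+O(n^{-1})$. These diagrams sum to $\Lambda_k^2\{\kappa(c)^2+o(1)\}$. It suffices to show that no connected diagram in this expansion is tight.

In a tight two-copy diagram, neither copy visits a vertex twice. Otherwise its edges would contain a cycle. As $\mathcal G$ is a tree, that cycle would have one colour and would be the whole piece of that colour. The other copy could then not contain that colour, which is a contradiction.

Nor can $c$ repeat a non-zero colour. The stretch between two successive occurrences would join two different vertices of that colour's piece through other pieces, creating a cycle in $\mathcal G$.

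Tight two-copy diagrams therefore occur only in $(F_c^\circ)^2$. This proves the expansion in (ii). The bound on $E_0(F_c^\circ)^2$ is a case of the estimate in Step 5, which holds for all $k\ge1$.

*Step 5: proof of (iii).* Expand the expectation of any product of variables $F_c^\circ$, with repetitions allowed. Suppose that $b_0$ marks of colour $0$ lie on $V_0$ vertices. There are $(b_0+\sum_Kb_K)/2$ chains, and simplicity gives $\sum_ck(c)=\sum_K(\ell_K+b_K)$. Dividing (A.3) by $\prod_c\Lambda_{k(c)}^{1/2}$ therefore gives the order
$$n^{V-(V_0+\sum_KV_K)/2}\;n^{V_0/2-b_0/4}\prod_Kq^{-\alpha_K}\tau^{\beta_K}, \tag{A.4}$$
where
$$\alpha_K=\frac{V_K}2+\frac{b_K}4-1,\qquad\beta_K=\frac{V_K-V_K'}2+\frac{\omega_K-1}2 .$$
Every vertex meets at least two colours, and $b_0\ge2V_0$, so both exponents of $n$ are non-positive. Clearly $\beta_K\ge0$. If $\ell_K\ge1$, then $V_K\ge2$, because sites of the same chain are not glued. If $\ell_K=0$, then $b_K\ge2$. In both cases $\alpha_K\ge0$.

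Hence (A.4) is bounded, and it tends to zero unless every exponent vanishes. If they all vanish, then:

* there is no merging;
* each piece consists of two parallel edges, or of two marks on one vertex;
* marks of colour $0$ come in pairs;
* each vertex meets exactly two colours.

Each vertex then consists of two sites from different factors. Following the parallel edges shows that these two factors coincide site by site, possibly after reversal. A simple chain with $k\ge2$ differs from its reversal, so a matching pair can be glued in only one way. The pair contributes $t_{c_0}t_{c_{\ell+1}}$ in the limit. These are the moments of the stated normal law, by Wick's formula, and (iii) follows. ∎

**Lemma 4.** *Let $|T|=k\ge1$, and let $A$ be a reduced, possibly empty, word with letters in $T$. Then*
$$\sum_{p\text{ reduced},\ \operatorname{al}(p)=T}(-1)^{|p|}\chi(Ap)$$
*equals $(-1)^k$ if $A$ has no repeated letter and $|A|\in\{k-1,k\}$. Otherwise it equals zero.*

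**Proof.** A reduced non-crossing word on $k$ letters has length at most $2k-1$, so the sum is finite. If $A$ repeats a letter, it contains a subsequence $i,j,i$. Since $p$ contains $j$, every term vanishes.

Give each reduced non-crossing word the weight $(-1)^{\text{length}}$. Let $\Theta(x)$ be the exponential generating function of these words by number of distinct letters, including the empty word.

A *block* is such a word that begins and ends with a specified additional letter, which is not counted by $x$. The gaps between occurrences of that letter are non-empty words on disjoint sets of letters. Blocks therefore have generating function
$$\sum_{i\ge1}(-1)^i(\Theta-1)^{i-1}=-1/\Theta .$$
A non-empty word is the block of its first letter followed by a word on the remaining letters. Hence $\Theta=1+x(-1/\Theta)\Theta=1-x$.

Now let $A$ consist of $u$ different letters. The word $Ap$ is non-crossing exactly when $p$ consists of blocks for the letters of $A$, in reverse order, interleaved with $u+1$ possibly empty non-crossing words, with all these parts using disjoint sets of letters. The generating function is
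$$\Theta^{u+1}(-1/\Theta)^u=(-1)^u(1-x).$$
Taking the coefficient of $x^{k-u}/(k-u)!$ proves the lemma. ∎

In the coordinates $(m_T)_{T\ne\emptyset}$, half the derivative of $\|Y-\hat\mu(w)\|^2$ with respect to $m_T$ is
$$G_T(w)=Y'\{P(w)-I\}H_TY.$$
For an ordering $p$ of a set with $k\ge2$ elements, define
$$Z_p=\Lambda_k^{-1/2}\{F^\circ_{(p)}+F^\circ_{(0,p)}+F^\circ_{(p,0)}+F^\circ_{(0,p,0)}\},$$
using $P_j\mu_j$ for each end vector of non-zero colour $j$. Reversing $p$ leaves $Z_p$ unchanged.

**Lemma 5.** *For $|T|=k\ge2$, uniformly in $w\in\mathcal W$,*
$$G_T(w)=\Lambda_k\gamma_T(w)+(-1)^k\Lambda_k^{1/2}\sum_p\{1-m_{p_1}(w)\}Z_p+o_2(s_k), \tag{A.5}$$
$$EG_T(w)=\Lambda_k\{\gamma_T(w)+o(1)\}, \tag{A.6}$$
*where $p$ runs over the orderings of $T$. For $T=\{j\}$, $G_T(w)$ and $EG_T(w)$ equal $q[v_j\{m_j(w)-a_j\}-\sigma^2]$ up to $o_2(q)$ and $o(q)$, respectively.*

**Proof.** Let $B$ be a reduced word with $\operatorname{al}(B)=T$. Expand both copies of $Y$ in $Y'P_BY$ as $e+\sum_j\mu_j$, and absorb any $P_j$ adjacent to $\mu_j$ into the end vector. Every term is a chain sum, except for $\mu_j'P_j\mu_j$ when $k=1$, which is covered by (A.2).

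Terms involving $\mu_j$ with $j\notin T$ are negligible, because $s_{k+1}=o(s_k)$ and $\Lambda_{k+1}=o(\Lambda_k)$. Lemma 3 gives
$$Y'P_BY=\Lambda_k\Big\{\sigma^2\chi(B)+\sum_{j\in T}t_j\chi(jB)\Big\}+\Lambda_k^{1/2}Z_B+o_2(s_k). \tag{A.7}$$
Here $Z_B=0$ unless $k\ge2$ and $B$ is an ordering of $T$. By Lemma 3(i), the $E_0$-expectation of $Y'P_BY$ is the first term of (A.7) plus $o(\Lambda_k)$.

On $\mathcal A$, Lemma 2 gives
$$G_T(w)=\sum_{A,p}(-1)^{|A|+|p|}m_{\operatorname{al}(A)}(w)\,Y'P_AP_pY .$$
The word $A$ runs over all reduced words, including the empty one, and $p$ runs over the reduced words with $\operatorname{al}(p)=T$.

Truncate both lengths at a large fixed $M$. The matrix of the omitted part annihilates constants. Its norm is $O(\epsilon_n^M)$ on $\mathcal A$ and is bounded everywhere. Also, $E\{\|Y-JY\|^4\mid X\}=O(n^2)$ and $\Lambda_d\ge n^{1-d}$. By Lemma 1, the truncation error is $o_2(\Lambda_d)$, and replacing $E_0$ by $E$ costs $o(\Lambda_d)$. Finitely many terms remain, with bounded coefficients, which gives the uniformity in $w$. Those with $\operatorname{al}(A)\not\subseteq T$ are negligible.

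Insert (A.7) and sum over $p$ by Lemma 4. A deterministic term survives only if $A$, or $jA$ as the case may be, reduces to an ordering of some $U\subseteq T$ with $|U|\in\{k-1,k\}$.

Fix an ordering of a non-empty such $U$, with first letter $j$. It arises when $A$ is that ordering, with total factor $\sigma^2+t_j$. It also arises when $A$ is that ordering with $j$ deleted, with factor $t_j$. Its contribution is
$$\Lambda_k(-1)^{k+|U|}(v_jm_U-t_jm_{U\setminus j}).$$
There are $(|U|-1)!$ orderings of $U$ that begin with $j$. For $k\ge2$, the total is $\Lambda_k\gamma_T$. For $k=1$, the total is $q(v_jm_j-t_j)$, and the empty ordering adds $-\sigma^2q$.

A term $Z_B$ arises only when $p$ is an ordering of $T$ and $A$ is empty or equals $(p_1)$. This gives the second term of (A.5). ∎

### A.2 Proof of Theorem 1

Constants in $\mu$ play no role, so take $\mu=\tau^{1/2}h(X)$. Let $\Phi$ be the design matrix of the basis $\psi$ in Lemma 1. Put $\Gamma=\Phi'\Phi/n$ and $Q=n^{-1/2}\Phi\Gamma^{-1/2}$. Let $\Pi_{S,n}$ be the matrix, in the basis $\psi$, of the population projection on the centred splines in the covariates of $S$.

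On $\mathcal A$, $\|\Gamma-I\|\le\epsilon_n$, so $\|Q'P_SQ-\Pi_{S,n}\|\le C\epsilon_n$. The total variance of $\Phi'h(X)/n$ is $O(\tau)$, so $q^{-1/2}Q'\mu=E(\psi h)+o_p(1)$ in Euclidean norm. Splines approximate every square integrable additive function in $L^2$. It follows that
$$\mu'P_SP_{S'}\mu/q\xrightarrow{p}E(\Pi_Sh\,\Pi_{S'}h). \tag{A.8}$$

Next, choose a population orthonormal basis of the centred splines in each covariate. Their joint Gram matrix has eigenvalues bounded away from zero and infinity, by comparison with Lebesgue measure. By Bessel's inequality, its $(i,j)$ block, $i\ne j$, has squared Frobenius norm at most $\int f_{ij}^2/(f_if_j)\le C$, where $f_{ij}$, $f_i$ and $f_j$ are marginal densities. Hence $\Pi_{S,n}-\sum_{j\in S}\Pi_{\{j\},n}$ has bounded Frobenius norm, and $\operatorname{tr}(\Pi_{\{i\},n}\Pi_{\{j\},n})\le C$ for $i\ne j$. Therefore
$$\operatorname{tr}(P_SP_{S'})/q\xrightarrow{p}|S\cap S'|. \tag{A.9}$$

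We have
$$R_X(w)=\|\{I-J-P(w)\}\mu\|^2+\sigma^2\{1+\operatorname{tr}P(w)^2\},$$
and $\sum_{S,S'}w_Sw_{S'}|S\cap S'|=\sum_jm_j^2$. By (A.8) and (A.9), $R_X/q\to\mathcal R$ uniformly in probability. Since $R_X/q$ is bounded, $R/q\to\mathcal R$ uniformly as well.

Given $X$, the forms $e'P_SP_{S'}e$ and $e'P_SP_{S'}\mu$ have variance $O(q)$. Moreover, $\hat\sigma^2\xrightarrow{p}\sigma^2$, because $\|\mu\|^2$ and $e'P_{[d]}e$ are $O_p(q)$. It follows that $L/q\to\mathcal R$ uniformly in probability. The same holds for $\phi/q$ and $\phi_H/q$ after subtracting terms free of $w$. Since $\mathcal W$ is compact and $\min\mathcal R>0$, all the assertions follow. ∎

### A.3 Proofs of Theorems 2 and 3

*The limit is well defined.* Suppose that $\mathcal W_{k-1}$ is obtained from $\mathcal W$ by fixing all moments of order below $k$, as is true for $k=2$. On this polytope, $\Psi_k$ depends only on the moments of order $k$, and
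$$\partial\Psi_k/\partial m_T=\theta_k(\gamma_T+\iota\sigma^2k!)+(1-\theta_k)z_T. \tag{A.10}$$
If $\theta_k>0$, then $\Psi_k$ is strictly convex in those moments. If $\theta_k=0$, it is linear, and the minimising moments are unique for almost every $(z_T)_{|T|=k}$. Induction and Fubini's theorem show that $\mathcal W_d$ is a single point for almost every $z$.

*The gradients.* The coefficient of $m_T$, $|T|=k\ge1$, in $\sum_Sw_Snr_S/(n-r_S)$ is a $k$th forward difference. It equals
$$\frac{n^2\,k!\,q^k}{\prod_{i=0}^k(n-1-iq)}=k!\,\Lambda_k\{1+o(1)\}.$$
The four objectives thus have the following derivatives.

| Objective | Half the derivative with respect to $m_T$ |
|---|---|
| $\phi_H$ | $G_T+\hat\sigma^2q\,1(k=1)$ |
| $\phi$ | $G_T+\hat\sigma^2k!\Lambda_k\{1+o(1)\}$ |
| $R_X$ | $E(G_T\mid X)+\sigma^2\operatorname{tr}H_T$ |
| $R$ | $EG_T+\sigma^2E\operatorname{tr}H_T$ |

Divide the first three by $s_k$ and the last by $\Lambda_k$. By Lemmas 2, 3 and 5, the resulting affine functions of $w$ converge jointly in distribution. For $R_X$, we use that conditioning on $X$ preserves $o_2$ bounds and that $E(Z_p\mid X)=\Lambda_k^{-1/2}F^\circ_{(p)}$.

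For $T=\{j\}$, all four limits equal $v_j(m_j-a_j)$.

For $k\ge2$, Lemma 3(iii) shows that $E(Z_p\mid X)$ and $Z_p-E(Z_p\mid X)$ have independent normal limits, with variances $t_{p_1}t_{p_k}$ and $v_{p_1}v_{p_k}-t_{p_1}t_{p_k}$. The limits are also independent across different orderings, counted up to reversal. On $\mathcal W_1$, an ordering and its reversal have combined coefficient $(-1)^k(2-a_{p_1}-a_{p_k})$ in (A.5). There are $(k-2)!$ such pairs with given ends, which gives (3.3).

On $\mathcal W_1$, the limits for $\phi_H$, $\phi$ and $R_X$ are therefore (A.10), with $(z,\iota)$ equal to $(\xi+\eta,0)$, $(\xi+\eta,1)$ and $(\xi,0)$, respectively. The limit for $R$ is $\gamma_T$.

*Passage to the minimisers.* We minimise one scale at a time, in the spirit of Radchenko (2008). The minimisers and the normalised derivatives are jointly tight. Along any weakly convergent subsequence, Skorokhod's representation lets us assume almost sure convergence.

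Fix one objective. Let $w_n\to\bar w$ be its minimisers, and let $\bar G_T$ be the limits of its normalised derivatives. Take any $w\in\mathcal W$ with the same moments of order below $k$ as $\bar w$. For large $n$, the vector $w_n+(w-\bar w)/2$ belongs to $\mathcal W$. The derivative at $w_n$ in the direction $w-\bar w$ is therefore non-negative.

This derivative has no terms of order below $k$. After division by $s_k$, or by $\Lambda_k$ in the case of $R$, its terms of order above $k$ tend to zero. Hence
$$\sum_{|T|=k}\bar G_T(\bar w)\{m_T(w)-m_T(\bar w)\}\ge0. \tag{A.11}$$
For $k=1$, taking $w=w^*$ gives $\bar w\in\mathcal W_1$. If $\bar w\in\mathcal W_{k-1}$, then (A.11) is the first-order condition for minimising the convex function $\Psi_k$ over $\mathcal W_{k-1}$. Thus $\bar w\in\mathcal W_k$. By induction $\bar w=\mathbf w_\iota(z)$, which proves Theorem 3.

For $R$, the same argument applies with $\iota=0$ and every $\theta_k$ replaced by $1$. Then $\Psi_k\ge0=\Psi_k(w^*)$ for each $k$, so $\mathcal W_d=\{w^*\}$. This proves Theorem 2. ∎

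### A.4 Proof of Theorem 4

If $\lambda_k=\infty$, then $\theta_1=\dots=\theta_k=1$. For $\iota=0$, the last argument of A.3 shows that the moments up to order $k$ are those of $w^*$. This proves the convergence statements in (i) and (ii).

For the remaining statements, consider a stage $k\ge2$ at which $w^*\in\mathcal W_{k-1}$. Put $x_T=m_T(w)-m_T(w^*)$ for $|T|=k$. Every entry of $w^*$ is positive, so $x$ ranges over a polytope with $0$ in its interior. Up to a constant,
$$\Psi_k=\frac{\theta_k}2\sum_T\nu_Tx_T^2+y'x,\qquad y_T=(1-\theta_k)z_T+\iota\theta_k\sigma^2k!.$$
If $y\ne0$, the minimum is negative. Every minimiser then satisfies $y'x<0$, and in particular $x\ne0$.

Fix $y^0\ne0$. By compactness, the minimisers for $y$ near $y^0$ satisfy $(y^0)'x<0$, while those for $y$ near $-y^0$ satisfy $(y^0)'x>0$. The pair $(\xi+\eta,\xi)$ has a positive density everywhere. So if $\theta_k<1$, the minimisers for $z=\xi+\eta$ and for $z=\xi$ are almost surely non-zero, and they differ with positive probability. This holds whichever value of $\iota$ is used with each.

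For AMAH and $w^X$, apply this at the first $k$ with $\lambda_k<\infty$. With Theorems 2 and 3, this completes (i) and (ii).

For AMA, take $k=2$. If $\theta_2<1$, the same argument applies. If $\theta_2=1$, then $y_T=2\sigma^2$ for all pairs $T$, so the minimiser is deterministic and satisfies $\sum_Tx_T<0$. The limits of $w^0$ and $w^X$ both have $x=0$ in this case. This proves (iii). ∎

### A.5 Proof of Theorem 5

Fix a family $\mathcal S$ of more than $\sum_{i=0}^k\binom di$ subsets. There is a non-zero vector $\Delta$, supported on $\mathcal S$, with $m_T(\Delta)=0$ for all $|T|\le k$. Let $k'>k$ be the lowest order at which $\Delta$ has a non-zero moment. The assumption on $q$ gives $\theta_{k'}=0$.

If a minimiser is positive on every member of $\mathcal S$, the derivative of its objective in the direction $\Delta$ is zero. By Theorem 1 and A.3, that derivative divided by $2s_{k'}$ converges in distribution to
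$$\sum_{|T|=k'}z_Tm_T(\Delta),$$
where $z$ is $\xi+\eta$ or $\xi$. This is a non-degenerate normal variable, so the probability that the derivative is zero tends to zero. A union bound over the finitely many families $\mathcal S$ completes the proof. ∎
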